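# Sharp Bounds for Stochastic Gradients with Gaussian Smoothing, Schedule by Schedule

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaussian smoothed stochastic gradient descent (GSmoothSGD) replaces each sampled gradient by its Gaussian average, with a width that changes over time. Starnes and Webster bounded the mean squared gradient of its iterates on $L$-smooth functions, and hence that of its best iterate. We determine the worst case of the mean, up to absolute constants, for every smoothing schedule and every dimension. The schedule enters only through an exponential moving average of the smoothing radii. For geometric schedules, the resulting iteration complexity is $\Theta(\epsilon^{-4}+\sqrt d\,\epsilon^{-2})$. We also determine the worst case of the best iterate in high dimension, both for nonincreasing schedules and for nonmonotone schedules that hold each local extremum long enough. For the latter, the answer is governed by a total variation denoising energy of the schedule.

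## 1 Introduction

Training a model usually means minimizing an average $f=\frac1K\sum_{k=1}^Kf_k$ of losses $f_k:\mathbb R^d\to\mathbb R$. Small fluctuations in these losses can be suppressed by the Gaussian smoothing
$$g_\sigma(x)=\pi^{-d/2}\int_{\mathbb R^d}g(x+\sigma u)e^{-\|u\|^2}du .$$
Write $[n]=\{1,\dots,n\}$. Given $x_0$, step sizes $\eta_t$, and a deterministic schedule $\sigma_t\ge0$, GSmoothSGD draws independent $k_t\sim\mathrm{Unif}([K])$ and sets
$$x_t=x_{t-1}-\eta_t\nabla f_{k_t,\sigma_t}(x_{t-1}),\qquad t\in[T].$$
We describe the schedule by its **radii** $r_t=\sigma_t\sqrt{d/2}$, which are the root mean square lengths of the Gaussian displacements. We put $r_0=\sigma_0=0$.

Suppose that $f$ is $L$-smooth, $f(x_0)-\inf f\le\Delta$, $E\|\nabla f_k\|^2\le\lambda$, and $\eta_t=\eta<1/L$. The main theorem of Starnes and Webster [1, Theorem 3.1] is
$$\min_{t<T}E\|\nabla f(x_t)\|^2\le\frac{2\Delta}{\eta T}+2\lambda+\frac1{2T\eta^2}\sum_{t=1}^T\Big(d|\sigma_t^2-\sigma_{t-1}^2|+(6+d)^3\sigma_t^2\Big).\tag{1}$$
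They prove it by bounding the mean over $t$. A better estimate already follows from the literature. The descent lemma for biased SGD [2] and the bias bound in [3, (2.10)] give
$$\frac1T\sum_{t=0}^{T-1}E\|\nabla f(x_t)\|^2\le\frac{2\Delta}{\eta T}+L\eta\lambda+\frac{L^2}T\sum_{t=1}^Tr_t^2.\tag{2}$$
We therefore take (2) as the benchmark, and ask what a given schedule really costs.

This paper contributes:

- an upper bound for arbitrary schedules that implies (1) and (2) up to constants and can be smaller than both by an unbounded factor (Section 3);
- a matching lower bound for the mean squared gradient, for every schedule and dimension, including under the hypotheses of [1] (Section 3); and
- matching high-dimensional bounds for the best iterate for two classes of schedules, with an example showing that the formula does not extend to all schedules (Section 4).

### 1.1 Related Works

The basic estimates for Gaussian smoothing are due to Nesterov and Spokoiny [4]. The analysis of [1] is extended to anisotropic smoothing in [5], again with additive costs for the size and the variation of the schedule.

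Homotopy methods supply the usual schedules. Graduated optimization [6] holds the radius fixed during long stages. The single loop method of Iwakiri et al. [7] decreases it geometrically. They obtain $O(d\epsilon^{-4}+d^{3/2}\epsilon^{-2})$ iterations for a constant ratio, and $O(\epsilon^{-4})$ for a ratio tuned to $d$ and $\epsilon$. Their results use Lipschitz and boundedness assumptions that our Corollary 3.3 does not make.

From the perspective of inexact gradients, the error floor in (2) is known to be tight for an arbitrary biased oracle [2]. This does not settle our question, because here a single function determines the bias at all radii. Our upper bound uses perturbed iterates [8]. The closest argument is that of Koloskova et al. [9], who analyze correlated zero-mean noise by restarting a virtual sequence every $1/(L\eta)$ steps. We let the perturbation decay on the same time scale.

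Our best-iterate lower bound takes two devices from Drori and Shamir [10]. One is noise in fresh coordinates that raises the objective. The other is the use of interpolation to make a function bounded below. Our interpolation lemma is a variant of known $C^{1,1}$ extension results [11, 12], proved by Lasry–Lions regularization [13]. The energy in Section 4 is a variant of the Rudin–Osher–Fatemi functional [14]. Moving a particle uphill by switching potentials is the ratchet principle of statistical physics [15].

## 2 Background and preliminaries

Let $L,\Delta>0$, $G\in(0,\infty]$, and $0\le\lambda\le G^2$ with $\lambda$ finite. The class $\mathcal P_d$ consists of all problems on $\mathbb R^d$ with $f_k\in C^1$ such that $f$ is $L$-smooth (that is, $\nabla f$ is $L$-Lipschitz) and, everywhere,
$$f(x_0)-\inf f\le\Delta,\qquad\frac1K\sum_k\|\nabla f_k-\nabla f\|^2\le\lambda,\qquad\|\nabla f\|\le G.$$
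The choice $G=\infty$ gives the usual bounded variance class. The class of [1] lies between those with parameters $(\lambda/2,\sqrt{\lambda/2})$ and $(\lambda,\sqrt\lambda)$. We study
$$\mathcal W_d^{\rm avg}=\sup_{\mathcal P_d}\frac1T\sum_{t=0}^{T-1}E\|\nabla f(x_t)\|^2,\qquad\mathcal W_d^{\min}=\sup_{\mathcal P_d}\min_{0\le t<T}E\|\nabla f(x_t)\|^2.$$
The letters $c,C$ denote positive absolute constants, and $\asymp$ means equality up to such constants.

Let $U\sim\mathcal N(0,I_d/d)$ and $F(x,r)=Ef(x+rU)$, so that $f_{\sigma_t}=F(\cdot,r_t)$. We write $\nabla F$ for the gradient in $x$. The first lemma collects standard facts [1, 3, 4].

**Lemma 2.1.** *For a problem in $\mathcal P_d$ and $r,\rho\ge0$:*

- (a) *$F(\cdot,r)$ is $L$-smooth and $F\ge\inf f$;*
- (b) $\|\nabla F(x,r)-\nabla F(x,\rho)\|\le\min(L|r-\rho|,2G)$;
- (c) $|F(x,r)-F(x,\rho)|\le\frac L2|r^2-\rho^2|$;
- (d) *for uniform $k$, $\nabla f_{k,\sigma}(x)$ has mean $\nabla f_\sigma(x)$ and variance at most $\lambda$.*

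For $0<\eta_t\le1/L$, define the moving average of a sequence $u$ by
$$\mathsf A_0[u]=0,\qquad\mathsf A_t[u]=(1-L\eta_t)\mathsf A_{t-1}[u]+L\eta_tu_t.$$
For a constant step size, we write
$$h=L\eta,\qquad m=\lfloor1/h\rfloor,\qquad s_t=\mathsf A_t[\min(Lr,G)].$$
Note that $\frac12<mh\le1$ and $(1-h)^{m-1}\ge1/e$.

**Lemma 2.2.** *Let $u_t\ge0$, with $u_t=0$ for $t\le0$. Then*

- (a) $\sum_{t=1}^n\eta_t\mathsf A_{t-1}[u]^2\le\sum_{t=1}^n\eta_tu_t^2$.

*If the step size is constant, then also*

- (b) $h\sum_{t=1}^n\mathsf A_t[u]^2\le\big(h\sum_{t=1}^nu_t\big)^2$;
- (c) $\mathsf A_t[u]\ge\frac he\sum_{t-m<j\le t}u_j$.

Both lemmas are proved in Appendix A.

## 3 Gaussian smoothing SGD with an arbitrary schedule

Our convergence theorem compares the schedule with a reference sequence $\rho$. The algorithm does not use $\rho$, so we may choose it to make the bound small.

**Theorem 3.1.** *Consider GSmoothSGD on a problem in $\mathcal P_d$, with $0<\eta_t\le1/L$. For every deterministic sequence $\rho_t\ge0$ with $\rho_0=0$, and every $n\le T$,*
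$$\begin{aligned}\sum_{t=1}^n\eta_tE\big(\|\nabla f(x_{t-1})\|-L\rho_t\big)_+^2\le{}&4\Delta+2L\lambda\sum_{t=1}^n\eta_t^2+2L\sum_{t=1}^n|\rho_t^2-\rho_{t-1}^2|\\&+10\sum_{t=1}^n\eta_t\,\mathsf A_{t-1}\big[\min(L|r-\rho|,2G)\big]^2.\end{aligned}$$

The proof, in Appendix B, applies the descent inequality to the iterate shifted by a moving average of past biases. Taking $\rho=0$ and using Lemma 2.2(a) recovers (2) up to constants. That last step can be wasteful: the bound before it is exact.

**Theorem 3.2.** *Let $\eta_t=\eta\le1/L$ and $L\eta T\ge2$. For every $d\ge1$ and every schedule,*
$$\mathcal W_d^{\rm avg}\asymp\min\Big\{G^2,\frac\Delta{\eta T}\Big\}+L\eta\lambda+\frac1T\sum_{t=0}^{T-1}s_t^2.$$

Halving $\lambda$ and $G^2$ changes the right side by at most a factor of two. Hence the formula with $G^2=\lambda$ is also the worst case under the hypotheses of [1]. One explicit function attains the last term for all schedules at once (Lemma B.1).

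For example, let $G=\infty$, and smooth with radius $R$ on every $j$th step only, where $j\le m$. The smoothing term in (2) has order $L^2R^2/j$. However, $s_t\le hLR/(1-(1-h)^j)\le2LR/j$, so the true cost is smaller by a factor of order $j$.

**Corollary 3.3.** *Let $G=\infty$, $\epsilon^2\le L\Delta/3$, and $S=\sum_{t\ge1}r_t<\infty$. Let $T_\epsilon$ be the least $T$ for which some constant $\eta\le1/L$ gives $\mathcal W_d^{\rm avg}\le\epsilon^2$. Then*
$$c\Big(\frac{L\Delta\lambda}{\epsilon^4}+\frac{L\Delta+Lr_1\sqrt{L\Delta}}{\epsilon^2}\Big)\le T_\epsilon\le C\Big(\frac{L\Delta\lambda}{\epsilon^4}+\frac{L\Delta+LS\sqrt{L\Delta}}{\epsilon^2}\Big).$$

For $\sigma_t=\sigma_1\gamma^{t-1}$, with $L,\Delta,\lambda,\sigma_1>0$ and $\gamma\in(0,1)$ fixed, this gives $T_\epsilon=\Theta(\epsilon^{-4}+\sqrt d\,\epsilon^{-2})$. In comparison, (2) gives $O(\epsilon^{-4}+d\,\epsilon^{-2})$.

## 4 The best iterate of GSmoothSGD

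The best iterate can be much better than the mean, since steps with large radii need not be counted. Those steps can nevertheless raise the objective, and later steps must undo the rise. We measure it by an energy $\mathcal K_n$, defined for two classes of schedules. The step size $\eta\le1/L$ is constant in this section.

**(M) Monotone schedules.** Here $r_1\ge\dots\ge r_T$, and
$$\mathcal K_n=L\bar r^2,\qquad\bar r=h\sum_{t=1}^{\min(m,T)}r_t.$$

**(H) Held schedules.** Extend the schedule by $r_t=0$ for $t\le0$ and $r_t=r_T$ for $t>T$. We require that, for some integer $N\ge\tau_0/h$, any $N+1$ consecutive terms are monotone. Here $\tau_0$ is a large absolute constant fixed in Appendix C. This class includes every schedule made of constant stages of at least $N$ steps, with arbitrary radii in any order. We set
$$\mathcal K_n=L\min_{\rho\ge0,\ \rho_0=0}\ \sum_{t=1}^n\Big(|\rho_t^2-\rho_{t-1}^2|+h(r_t-\rho_t)^2\Big).\tag{3}$$

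In either case, define
$$\mathcal B=\min\bigg\{G^2,\ L\Delta,\ \min_{\substack{n\in[T]\\\emptyset\ne I\subseteq[n]}}\Big(\frac{\Delta+L\lambda\eta^2n+\mathcal K_n}{\eta|I|}+L^2\max_{t\in I}r_t^2\Big)\bigg\}.$$

**Theorem 4.1.** *Fix $L,\Delta,\lambda,G,\eta$, and radii $r_1,\dots,r_T$ of type (M) or (H).*

- (a) *For every $d$, $\mathcal W_d^{\min}\le C\mathcal B$. With the energy (3), this holds for all schedules.*
- (b) *If $L\max_tr_t\le G$, then $\mathcal W_d^{\min}\ge c\mathcal B$ for all sufficiently large $d$. Indeed, there is a problem with $K\le2$ on which $\|\nabla f(x_t)\|^2\ge c\mathcal B$ for all $t<T$, along every sample path.*

In (b) the radii stay fixed as $d$ grows, so $\sigma_t=r_t\sqrt{2/d}$. The threshold on $d$ may depend on all the fixed data. The lower bound applies to the class of [1] whenever $L^2d\max_t\sigma_t^2\le\lambda$.

The proof, in Appendix C, uses the fact that in high dimension Gaussian smoothing essentially evaluates a radial function at radius $r_t$. The main step builds a function of two variables on which the given schedule raises the objective by order $\mathcal K_n$, simultaneously for all $n>m$.

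For type (M), the best choice is $n=T$ and $I=\{j,\dots,T\}$ for some $j$. The innermost minimum becomes
$$\min_{j\in[T]}\Big(\frac{\Delta+L\lambda\eta^2T+L\bar r^2}{\eta(T-j+1)}+L^2r_j^2\Big).$$

For type (H), the size and the variation of the schedule combine by infimal convolution, whereas (1) adds them. As an example, let $k\ge2$ stages of length $N$ alternate between radii $R$ and $R+a$, where $0<a\le R$. Then
$$\mathcal K_{kN}\asymp L\big(R^2+k\min\{Ra,hNa^2\}\big).$$
The upper estimate follows from $\rho=r$ or $\rho\equiv R$. For the lower estimate, the first stage costs at least $LR^2/4$. In any two consecutive stages, either $|r-\rho|\ge a/3$ throughout one of them, or $\rho^2$ varies by at least $2Ra/3$.

Some restriction on fast oscillation is necessary in Theorem 4.1(b).

**Proposition 4.2.** *Let $L=\Delta=\eta=1$, $\lambda=0$, $G=\infty$, and $T=2n\ge4$. Let $r_1,\dots,r_n$ be $1,2,1,2,\dots$, and let $r_t=0$ for $t>n$. Then $\mathcal W_d^{\min}\le13/n$ for all $d$, while the energy (3) gives $\mathcal B\ge1/12$.*

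## 5 Conclusions

For a constant step size, we determined the order of the worst-case mean squared gradient of GSmoothSGD for every schedule and dimension. For the best iterate, our upper bound is equally general. The matching lower bound requires high dimension, $Lr_t\le G$, and a monotone or held schedule. We have not optimized constants, and our value of $\tau_0$ is very large. We leave open the best-iterate worst case in fixed dimension and for rapidly oscillating schedules.

## References

1. A. Starnes and C. Webster. Improved performance of stochastic gradients with Gaussian smoothing. arXiv:2311.00531.
2. A. Ajalloeian and S. U. Stich. On the convergence of SGD with biased gradients. arXiv:2008.00051.
3. A. S. Berahas, L. Cao, K. Choromanski, and K. Scheinberg. A theoretical and empirical comparison of gradient approximations in derivative-free optimization. arXiv:1905.01332.
4. Y. Nesterov and V. Spokoiny. Random gradient-free minimization of convex functions. *Found. Comput. Math.* 17, 2017.
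5. A. Starnes, G. Zhang, V. Reshniak, and C. Webster. Anisotropic Gaussian smoothing for gradient-based optimization. arXiv:2411.11747.
6. E. Hazan, K. Y. Levy, and S. Shalev-Shwartz. On graduated optimization for stochastic non-convex problems. *ICML*, 2016.
7. H. Iwakiri, Y. Wang, S. Ito, and A. Takeda. Single loop Gaussian homotopy method for non-convex optimization. *NeurIPS*, 2022.
8. H. Mania et al. Perturbed iterate analysis for asynchronous stochastic optimization. *SIAM J. Optim.* 27, 2017.
9. A. Koloskova, R. McKenna, Z. Charles, K. Rush, and B. McMahan. Gradient descent with linearly correlated noise: theory and applications to differential privacy. *NeurIPS*, 2023.
10. Y. Drori and O. Shamir. The complexity of finding stationary points with stochastic gradient descent. arXiv:1910.01845.
11. A. Daniilidis, M. Haddou, E. Le Gruyer, and O. Ley. Explicit formulas for $C^{1,1}$ Glaeser–Whitney extensions of 1-fields in Hilbert spaces. arXiv:1706.01721.
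12. D. Azagra and C. Mudarra. $C^{1,\omega}$ extension formulas for 1-jets on Hilbert spaces. arXiv:1912.13317.
13. J.-M. Lasry and P.-L. Lions. A remark on regularization in Hilbert spaces. *Israel J. Math.* 55, 1986.
14. L. Rudin, S. Osher, and E. Fatemi. Nonlinear total variation based noise removal algorithms. *Physica D* 60, 1992.
15. P. Reimann. Brownian motors: noisy transport far from equilibrium. *Phys. Rep.* 361, 2002.

# Appendix

Dividing the losses by $L$ and multiplying the step sizes by $L$ leaves the iterates unchanged. It replaces $(\Delta,\lambda,G)$ by $(\Delta/L,\lambda/L^2,G/L)$. We therefore assume $L=1$ and write $h_t=\eta_t$. All lower-bound examples start at the origin.

## A Proofs of Background Results

**Proof of Lemma 2.1.** The gradients $\nabla f_k$ grow at most linearly, so we may differentiate under the expectation. This gives (a), and Jensen's inequality gives (d). For (b), use the same $U$ at both radii, together with $E\|U\|\le1$.

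For (c), let $r\ge\rho$. Then $F(x,r)=EF(x+\sqrt{r^2-\rho^2}\,U,\rho)$. In the Taylor expansion at $x$, the linear term has mean zero and the remainder has mean absolute value at most $(r^2-\rho^2)/2$. ∎

**Proof of Lemma 2.2.** Convexity gives $h_t\mathsf A_{t-1}^2\le h_tu_t^2+\mathsf A_{t-1}^2-\mathsf A_t^2$, which sums to (a). For a constant step, $\mathsf A_t=h\sum_{j\le t}(1-h)^{t-j}u_j$. This gives (c). It also gives $\max_{t\le n}\mathsf A_t\le h\sum_{j\le n}u_j$ and $\sum_{t\le n}\mathsf A_t\le\sum_{j\le n}u_j$, whose product yields (b). ∎

We will also need the following interpolation lemma.

**Lemma A.1.** *Let $M>0$ and $0\le\Lambda<\infty$. Suppose that finitely many triples $(p_i,g_i,\phi_i)$ satisfy, for all $i,j$ and with $D=\|p_i-p_j\|$,*
$$\|g_i-g_j\|\le MD,\quad|\phi_j-\phi_i-\langle g_i,p_j-p_i\rangle|\le MD^2,\quad\|g_i\|\le\Lambda,\quad|\phi_i-\phi_j|\le\Lambda D.$$
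*Then there is an $8M$-smooth, $6\Lambda$-Lipschitz function $\phi$ with $\phi(p_i)=\phi_i$, $\nabla\phi(p_i)=g_i$, and*
$$\inf\phi\ge\min_i\Big(\phi_i-\frac{\|g_i\|^2}{16M}\Big).$$
*If the data are invariant under a reflection, so is $\phi$.*

**Proof.** By scaling, assume $M=1/8$. Put $p_i'=p_i-g_i$ and $\phi_i'=\phi_i-\frac12\|g_i\|^2$. Define $\chi$ by $\chi(0)=0$ and $\chi'(u)=\min(u/2,5\Lambda)$, so that $\chi(u)\ge\frac14\min(u^2,10\Lambda u)$. Since $\|p_j'-p_i'\|\ge\frac78D$,
$$\begin{aligned}\phi_j'-\phi_i'-\langle g_i,p_j'-p_i'\rangle&=\phi_j-\phi_i-\langle g_i,p_j-p_i\rangle-\tfrac12\|g_j-g_i\|^2\\&\ge-\min\big(\tfrac{17}{128}D^2,\tfrac{17}8\Lambda D\big)\ge-\chi(\|p_j'-p_i'\|).\end{aligned}$$
Hence the function
$$\Phi(y)=\max\Big\{\min_i\phi_i',\ \max_i\big[\phi_i'+\langle g_i,y-p_i'\rangle-\chi(\|y-p_i'\|)\big]\Big\}$$
satisfies $\Phi(p_j')=\phi_j'$. It is $6\Lambda$-Lipschitz, and $\Phi+\frac14\|\cdot\|^2$ is convex.

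Set $\phi(x)=\min_y[\Phi(y)+\frac12\|x-y\|^2]$. This function inherits the Lipschitz constant, lower bound, and symmetry of $\Phi$. The function $\phi-\frac12\|\cdot\|^2$ is an infimum of affine functions, so it is concave. Also,
$$\phi(x)+\tfrac12\|x\|^2=\min_y\big[\Phi(y)+\tfrac14\|y\|^2+\|x-y/2\|^2\big]$$
is convex. These two properties imply that $\phi$ is $1$-smooth.

Finally, $\Phi(y)+\frac12\|p_i-y\|^2\ge\phi_i+\frac14\|y-p_i'\|^2$, with equality at $y=p_i'$. Thus $\phi(p_i)=\phi_i$. The quadratic $\phi_i'+\frac12\|\cdot-p_i'\|^2$ touches $\phi$ from above at $p_i$, so $\nabla\phi(p_i)=g_i$. ∎

## B Proof of GSmoothSGD Convergence

**Proof of Theorem 3.1.** Write $F_t=F(\cdot,\rho_t)$. By Lemma 2.1, the update has the form
$$x_t=x_{t-1}-h_t\big(\nabla F_t(x_{t-1})+b_t+\xi_t\big),\qquad\|b_t\|\le\min(|r_t-\rho_t|,2G).$$
Here $b_t$ is determined by the past. Given the past, $\xi_t$ has mean zero and second moment at most $\lambda$.

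Let $\bar b_t=\mathsf A_t[b]$ and $\alpha_t=\mathsf A_t[\min(|r-\rho|,2G)]$, so that $\|\bar b_t\|\le\alpha_t$. The shifted iterates $y_t=x_t+\bar b_t$ satisfy $y_0=x_0$ and
$$y_t=y_{t-1}-h_t(w_t+\xi_t),\qquad w_t=\nabla F_t(x_{t-1})+\bar b_{t-1}.$$
With $g_t=\nabla F_t(y_{t-1})$, we have $\|w_t-g_t\|\le2\alpha_{t-1}$. Smoothness and $h_t\le1$ give
$$\begin{aligned}E[F_t(y_t)\mid\text{past}]&\le F_t(y_{t-1})-h_t\langle g_t,w_t\rangle+\tfrac{h_t}2\|w_t\|^2+\tfrac12h_t^2\lambda\\&\le F_{t-1}(y_{t-1})+\tfrac12|\rho_t^2-\rho_{t-1}^2|-\tfrac{h_t}2\|g_t\|^2+2h_t\alpha_{t-1}^2+\tfrac12h_t^2\lambda.\end{aligned}$$
Since $F_0=f$ and $F_n\ge\inf f$, summation yields
$$\sum_{t=1}^nh_tE\|g_t\|^2\le2\Delta+\sum_{t=1}^n\big(|\rho_t^2-\rho_{t-1}^2|+4h_t\alpha_{t-1}^2+h_t^2\lambda\big).$$
Finally, $\|\nabla f(x_{t-1})\|\le\rho_t+\|g_t\|+\alpha_{t-1}$. Therefore $(\|\nabla f(x_{t-1})\|-\rho_t)_+^2\le2\|g_t\|^2+2\alpha_{t-1}^2$, which completes the proof. ∎

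We next construct the function that attains the smoothing term. Let $\psi(u)=u/(1+u/G)$ and
$$P(x)=\tfrac1{24}\psi(\|x\|)\big(2\|x\|-\langle x,e_1\rangle\big).$$

**Lemma B.1.** *In every dimension, $P$ is nonnegative, $\frac12$-smooth, and $G/4$-Lipschitz, with $P(0)=0$. Let $V=U$, or let $V$ be uniform on $\{\pm e_2\}$. The iteration*
$$x_t=x_{t-1}-hE\nabla P(x_{t-1}+r_tV),\qquad x_0=0,$$
*satisfies $x_t=\zeta_te_1$ for scalars $\zeta_t$, and $\partial_1P(x_t)\ge10^{-4}s_t$.*

**Proof.** We have
$$\tfrac12\min(u,G)\le\psi(u)\le\min(u,G),\qquad0\le u\psi'\le\psi,\qquad-1\le u\psi''\le0.$$
Away from the origin, the product rule gives $24\|\nabla P\|\le6\psi(\|x\|)$ and $24\|\nabla^2P\|\le11$. The gradient extends continuously to the origin, so the first assertion follows. Similarly, the even function $P_0(x)=2\|x\|\psi(\|x\|)$ is $4$-smooth, and
$$24\,\partial_1P(x)\le\partial_1P_0(x)-\psi(\|x\|).$$

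By symmetry, the iterates stay on the first axis. Let $\zeta\ge0$. Since $E\nabla P_0(rV)=0$, we have $E\partial_1P_0(\zeta e_1+rV)\le4\zeta$. One of the two norms $\|\zeta e_1\pm rV\|$ is at least $r\|V\|$. As $\psi$ is increasing and concave,
$$E\psi(\|\zeta e_1+rV\|)\ge\tfrac12\psi(r)E\min(1,\|V\|)\ge\tfrac18\min(r,G).$$
For $V=U$, the last step uses $\min(1,u)\ge u-u^2/4$ and $E\|U\|\ge E\|U\|_1/\sqrt d=\sqrt{2/\pi}$.

By induction, $\zeta_t\ge(1-h)\zeta_{t-1}+h\min(r_t,G)/192$ and $\zeta_t\ge s_t/192$. Since $s_t\le G$, we conclude that $\partial_1P(\zeta_te_1)\ge\psi(\zeta_t)/24\ge10^{-4}s_t$. ∎

**Proof of Theorem 3.2.** The upper bound follows from Theorem 3.1 with $\rho=0$ and from $\|\nabla f\|\le G$. For the lower bound, it suffices to attain each of the three terms separately. Lemma B.1 attains the third. The other two examples depend only on the first coordinate, which we denote by $x$.

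*The first term.* Let $a^2=\min\{G^2,\Delta/(hT+\frac12)\}$, $K=1$, and
$$f'(x)=-\min\{a,(ahT+a-x)_+\}.$$
Then $f(0)-\inf f=a^2(hT+\frac12)\le\Delta$. Every smoothed derivative lies in $[-a,0]$. Hence $x_t\le aht$ and $|f'(x_t)|=a$ for all $t\le T$. This example does not need $hT\ge2$.

*The second term.* Let $f'(x)$ be the projection of $x$ onto $[-\sqrt\lambda,\sqrt\lambda]$, and take the two losses $f(x)\pm\sqrt\lambda\,x$. Every smoothing of $f'$ is odd, nondecreasing, $1$-Lipschitz, and bounded by $\sqrt\lambda$. Consequently,
$$E[x_j^2\mid x_{j-1}]\ge(1-h)^2x_{j-1}^2+h^2\lambda.$$
For $t\ge m$, it follows that $E[x_t^2\mid x_{t-m}]\ge h\lambda/(2e^2)$. We also have $|x_t-x_{t-m}|\le2\sqrt\lambda$.

If $|x_{t-m}|\ge3\sqrt\lambda$, then $f'(x_t)^2=\lambda$. Otherwise $|x_t|\le5\sqrt\lambda$, so $|f'(x_t)|\ge|x_t|/5$. Thus $Ef'(x_t)^2\ge ch\lambda$ for all $t\ge m$, which covers at least half of the indices. ∎

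**Proof of Corollary 3.3.** Theorem 3.1 and Lemma 2.2(b) give
$$\mathcal W_d^{\rm avg}\le\frac{4\Delta+10h^2S^2}{hT}+2h\lambda.$$
For the upper bound, take $h=\min\{1,\epsilon^2/(4\lambda),\sqrt\Delta/S\}$ and $T=\lceil28\Delta/(h\epsilon^2)\rceil$.

Conversely, suppose $\mathcal W_d^{\rm avg}\le\epsilon^2\le\Delta/3$. The first example above forces $hT\ge2$. Also, $s_t\ge hr_1/e$ for $1\le t\le m$. By Theorem 3.2, each of $\Delta/(hT)$, $h\lambda$, and $hr_1^2/T$ is at most $C\epsilon^2$. The first inequality gives $T\ge c\Delta/\epsilon^2$. Multiplying it by the other two gives $T\ge c\Delta\lambda/\epsilon^4$ and $T\ge cr_1\sqrt\Delta/\epsilon^2$. ∎

## C Proof of the Best-Iterate Bounds

### C.1 The upper bound

**Proof of Theorem 4.1(a).** First, $\|\nabla f(x_0)\|^2\le\min(G^2,2\Delta)$. Now fix $n$ and $I$.

For type (M), extend the schedule by zeros and take $\rho_t=\min(r_t,r_m)$. The total variation of $\rho^2$ is at most $2r_m^2\le8\bar r^2$, and $h\sum_t|r_t-\rho_t|\le\bar r$. By Lemma 2.2(b), the right side in Theorem 3.1 is at most $C(\Delta+\lambda h^2n+\mathcal K_n)$.

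For the energy (3), take a minimizing $\rho$. Lemma 2.2(a) gives the same estimate.

In both cases, $h\sum_{t\in I}\rho_t^2\le2h|I|\max_Ir_t^2+2\mathcal K_n$. Averaging the inequality
$$\|\nabla f(x_{t-1})\|^2\le2(\|\nabla f(x_{t-1})\|-\rho_t)_+^2+2\rho_t^2$$
over $t\in I$ and taking expectations finishes the proof. ∎

### C.2 Raising the objective with the schedule

Let $R=\max_tr_t$.

**Lemma C.1.** *For a schedule of type (M) or (H), there is a nonnegative, $\frac1{16}$-smooth function $Q(z,r)$ on $\mathbb R^2$ that is even in $r$, has $Q(0,0)=0$, and satisfies $\|\nabla Q\|\le R/50$ on the strip $|r|\le R$. Moreover, the orbit*
$$z_0=0,\qquad p_t=(z_{t-1},r_t),\qquad z_t=z_{t-1}-h\,\partial_zQ(p_t)$$
*satisfies $Q(p_n)\ge c\mathcal K_n$ for all $m<n\le T$.*

**Proof for type (M).** Let $\Theta(z,r)=zr^2/\sqrt{z^2+r^2}$, with $\Theta(0,0)=0$. This function is homogeneous of degree two and smooth away from the origin, so its gradient is Lipschitz. We have $|\Theta|\le r^2$ and $\|\nabla\Theta\|\le3|r|$. For $z,r\ge0$,
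$$\partial_z\Theta=\frac{r^4}{(z^2+r^2)^{3/2}}\ge\frac{(r-z)_+}3.$$
For a small absolute constant $\kappa\in(0,1)$, put $\ell=\kappa\bar r/6$ and
$$Q(z,r)=\kappa\Big(r^2-\Theta(z,r)+\int_0^z\big(\min(u,\ell-u)\big)_+du\Big).$$
The regularity claims hold when $\kappa$ is small.

The orbit stays nonnegative, and once it reaches $[\ell,\infty)$ it stays there. If $z_t<\ell$ for all $t<m$, then
$$z_m\ge\tfrac\kappa3(\bar r-\ell)-\tfrac\kappa2\ell\ge\ell.$$
Thus $z_t\ge\ell$ for $t\ge m$. It follows that $Q(p_n)\ge\kappa\ell^2/4\ge c\bar r^2$ for $n>m$. ∎

**Proof for type (H).** Let $\delta$ be a small absolute constant ($10^{-5}$ suffices). Set $\tau_0=\delta^{-4}$ and $\tau=Nh\ge\tau_0$. We prescribe the orbit and the first-order data along it, and then interpolate.

*Step 1: a reference sequence and its multipliers.* Let $T'=T+N$. If $r_t>0$, let $\varphi_t$ be a primitive of $q\mapsto(\sqrt{q_+}-r_t)/(\sqrt{q_+}+r_t)$. If $r_t=0$, let $\varphi_t(q)=|q|$. The function
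$$\sum_{t=1}^{T'}\big[(q_t-q_{t-1})_++h\varphi_t(q_t)\big],\qquad q_0=0,$$
is convex and coercive on $\mathbb R^{T'}$. Taking positive parts does not increase it, so it has a minimizer $q_t=\rho_t^2$ with $\rho_t\ge0$. The optimality conditions give $a_t\in[0,1]$, with $a_{T'+1}=0$, such that
$$a_t(\rho_t^2-\rho_{t-1}^2)=(\rho_t^2-\rho_{t-1}^2)_+,\qquad(r_t+\rho_t)(a_t-a_{t+1})=h(r_t-\rho_t).\tag{4}$$

If $\rho_t>\rho_{t-1}$, then $a_t=1$, and (4) gives
$$r_{t-1}\le\rho_{t-1}<\rho_t\le r_t.\tag{5}$$
If $\rho_t<\rho_{t-1}$, then $a_t=0$, and all inequalities in (5) are reversed. In particular,
$$|(r_t-\rho_t)-(r_{t-1}-\rho_{t-1})|\le|r_t-r_{t-1}|.\tag{6}$$

We claim that
$$r_t/2\le\rho_t\le2r_t\qquad(t\in[T]).\tag{7}$$
A finite maximal interval on which $r$ is at most a given level has at least $N$ elements, because it becomes nonmonotone when its two neighbors are added. Hence $t$ lies in an interval $J$ of $N$ indices on which $r\le r_t$.

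Suppose $\rho_t>r_t$. By (5) and its reverse, $\rho$ is constant on the nonnegative part of $J$. Since $\rho_0=0$, this forces $J\subseteq[T']$. Summing (4) gives
$$1\ge\sum_{j\in J}(a_{j+1}-a_j)\ge\tau\frac{\rho_t-r_t}{\rho_t+r_t}.$$
As $\tau\ge3$, we get $\rho_t\le2r_t$. If $\rho_t<r_t$, the same argument on an interval where $r\ge r_t>0$ gives $r_t\le2\rho_t$. This proves (7).

*Step 2: the energy gained.* For $n\le T$, set
$$V_n=\sum_{t=1}^n|\rho_t^2-\rho_{t-1}^2|,\qquad\mathcal E_n=V_n+h\sum_{t=1}^n(r_t-\rho_t)^2\ge\mathcal K_n.$$
Summation by parts and (4) give
$$\sum_{t=1}^na_t(r_t^2-r_{t-1}^2)=\frac{V_n+\rho_n^2}2+a_n(r_n^2-\rho_n^2)+h\sum_{t=1}^{n-1}(r_t-\rho_t)^2\ge\frac{\mathcal E_n}8.\tag{8}$$
The inequality uses $r_n^2-\rho_n^2\ge-\frac34\rho_n^2$ and $(r_n-\rho_n)^2\le\rho_n^2\le V_n$, which follow from (7). We also have $R_n^2\le4\mathcal E_n$, where $R_n=\max_{t\le n}r_t$.

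*Step 3: the orbit.* Let $\mu_0=0$, and define
$$\mu_t=(1-\tfrac1N)\mu_{t-1}+|r_t-r_{t-1}|,\qquad v_t=\delta^2|r_t-\rho_t|+\frac{\mu_t}\tau,\qquad z_t=z_{t-1}+hv_t.$$
By (H), the variation of $r$ over the $N$ steps ending at $t$ equals $D_t=|r_t-r_{t-N}|$. Hence $\mu_t\le\sum_{j\ge0}e^{-j}D_{t-jN}$. With $\rho_t=0$ for $t\le0$, we have
$$D_t^2\le3|\rho_t^2-\rho_{t-N}^2|+3(r_t-\rho_t)^2+3(r_{t-N}-\rho_{t-N})^2.$$
It follows that $\mu_n\le2R_n$ and $\sum_{t\le n}\mu_t^2\le4\sum_{t\le n}D_t^2\le12N\mathcal E_n$. Therefore
$$v_n\le3\delta^2R_n,\qquad h\sum_{t=1}^nv_t^2\le26\delta^4\mathcal E_n.\tag{9}$$

Let $\Gamma$ be the staircase through $p_0=p_0'=(0,0),p_1,p_1',\dots,p_T$, where $p_t=(z_{t-1},r_t)$ and $p_t'=(z_t,r_t)$. We claim that its arc from $p_j$ to $p_t$, for $j<t$, has length at most $6\|p_t-p_j\|$.

The horizontal length $X$ of this arc is at least $\frac1N\sum_{i=j}^{t-1}\mu_i$. Each increment $|r_i-r_{i-1}|$ with $j<i\le t-N$ enters this expression with coefficient at least $1-1/e$. These increments therefore total at most $2X$. The remaining vertical steps all have the same direction, so they total at most $|r_t-r_j|+2X$. The length is thus at most $5X+|r_t-r_j|$, proving the claim.

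*Step 4: the data.* Define a vector field $g$ on $\Gamma$, affine on each segment, by $g(p_0)=0$ and
$$g(p_t)=(-v_t,\ \delta^3a_tr_t),\qquad g(p_t')=\Big(-v_t+\frac{\mu_t}{N\tau},\ \delta^3a_{t+1}r_t\Big).$$
By (4), its change along a horizontal segment is at most
$$\frac{\mu_t}{N\tau}+\delta^3h|r_t-\rho_t|\le\delta hv_t.$$
By (6), its change along a vertical segment is at most $(\delta^2+\tau^{-1}+\delta^3)|r_t-r_{t-1}|$. Thus $g$ is $\delta$-Lipschitz in arc length. Also, $\|g\|\le4\delta^2R_n$ on the arc up to $p_n$.

Let $\phi_n$ be the line integral of $g$ along $\Gamma$ from $p_0$ to $p_n$. By (8) and (9),
$$\phi_n-8\|g(p_n)\|^2\ge\Big(\frac{\delta^3}{16}-26\delta^4-512\delta^4\Big)\mathcal E_n\ge\frac{\delta^3}{32}\mathcal K_n.\tag{10}$$

By the arc length estimate, the triples $(p_n,g(p_n),\phi_n)$, $0\le n\le T$, satisfy the hypotheses of Lemma A.1 with $M=18\delta$ and $\Lambda=24\delta^2R$. Add their reflections under $r\mapsto-r$. The distance from $p_i$ to the reflection of $p_j$ is at least $\max(\|p_i-p_j\|,r_i+r_j)$. Reflection changes the gradient difference by at most $2\delta^3r_j$, and the Taylor remainder by at most $2\delta^3r_ir_j$. The enlarged data therefore satisfy the hypotheses with $M=20\delta$ and the same $\Lambda$.

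Apply Lemma A.1 with $M=1/128\ge20\delta$. The resulting function $Q$ is even, $\frac1{16}$-smooth, and $R/50$-Lipschitz. Its orbit is the prescribed one. By (10), it is nonnegative and satisfies $Q(p_n)\ge c\mathcal K_n$. ∎

### C.3 The lower bound

We now spend the energy gained on a slope of size $\epsilon$, which the iterates descend mainly while the radius is small. At other times, the function $P$ keeps the gradient large.

**Proof of Theorem 4.1(b).** Two reductions shrink the class without changing $\mathcal B$. If $G=\infty$, replace it by a sufficiently large finite number. If $h\lambda>\Delta$, replace $\lambda$ by $\Delta/h$; the innermost minimum in $\mathcal B$ stays at least $\Delta$. Since $R\le G$, we have $s_t=\mathsf A_t[r]$.

For a small absolute constant $c_0$, put
$$\epsilon^2=c_0\mathcal B,\qquad I=\{t\in[T]:r_t\le6\epsilon\},\qquad I_n=I\cap[n].$$
If $c_0\le1/72$, the definition of $\mathcal B$ gives
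$$\epsilon^2h|I_n|\le2c_0(\Delta+\lambda h^2n+\mathcal K_n)\qquad(n\in[T]).\tag{11}$$

*Step 1: the slope.* For $t\in[T]$, let
$$\nu_t=\epsilon(1+h/16)^{-\operatorname{dist}(t,I\cup\{0\})},\qquad u_0=0,\qquad u_t=u_{t-1}+h\nu_t.$$
Define $H$ by $H(0)=0$ and $H'(u_{t-1})=-\nu_t$, with $H'$ affine between these points and constant beyond the extreme ones. Since $|\nu_{t+1}-\nu_t|\le h\nu_t/16$, the function $H$ is $\frac1{16}$-smooth and $\epsilon$-Lipschitz. Gradient descent on $H$ follows $u_t$.

Call a maximal interval of $[T]\setminus I$ a gap. Each gap contributes at most $32\epsilon^2$ to $h\sum_j\nu_j^2$. For type (M), there is at most one gap. For type (H), consecutive gaps are separated by at least $N\ge1/h$ elements of $I$. Hence at most $1+h|I_t|$ gaps meet $[t]$, and
$$H(u_t)\ge-2h\sum_{j=1}^t\nu_j^2\ge-66\epsilon^2(1+h|I_t|).\tag{12}$$

Let $n(t)=\max(I_t\cup\{0\})$. If $t<T$ and $s_t\le\epsilon$, then Lemma 2.2(c) gives the first of the following inequalities, and the others follow in turn:
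$$h\sum_{t-m<j\le t}r_j\le e\epsilon,\qquad n(t)>t-m,\qquad|H'(u_t)|\ge\epsilon/2.\tag{13}$$

*Step 2: the noise.* This step adapts [10] and is omitted if $\lambda=0$. Put $\beta=h\sqrt\lambda$ and $\theta=\sqrt{h\lambda}/100$. On $\mathbb R^{T+1}$, define the $\frac1{16}$-smooth function
$$W(w)=-\theta w_0+h\theta^2\sum_{i=1}^T\big(1-\cos(\pi w_i/\beta)\big).$$
Let $w^t$ denote any of the points $(h\theta t,\pm\beta,\dots,\pm\beta,0,\dots,0)$ with $t$ signs. Then
$$\nabla W(w^t)=-\theta e_0,\qquad W(w^t)=h\theta^2t=\theta w^t_0.$$
In particular, $W$ is $\theta$-Lipschitz on the set of these points.

Around each point $w^{t-1}$, $t\in[T]$, place the function
$$\sqrt\lambda\,\langle e_t,w-w^{t-1}\rangle\big(1-\|w-w^{t-1}\|/a\big)_+^2,$$
where $a>0$ is so small that the supports are disjoint. Let $\Xi$ be the sum of these functions. It is $C^1$ with compact support, and $\nabla\Xi(w^{t-1})=\sqrt\lambda e_t$.

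At distance $ab$ from such a center, with $b\le1$, the gradient is the image of $\sqrt\lambda e_t$ under a symmetric matrix with eigenvalues $(1-b)^2$ and $(1-b)(1-3b)$. Thus $\|\nabla\Xi\|\le\sqrt\lambda$. SGD on the two losses $W\pm\Xi$ visits the points $w^t$.

*Step 3: a lower bound on the values.* Put $X=(z,u,w)$, $X_t=(z_t,u_t,w^t)$, and
$$Z(X,r)=Q(z,r)+H(u)+W(w),$$
with $Q$ from Lemma C.1. Let $\mathcal D$ be the finite set containing, for all choices of signs, the points
$$(X_{n-1},\pm r_n)\quad(n\in[T]),\qquad(X_t,0)\quad(0\le t<T,\ s_t\le\epsilon).$$
We claim that
$$Z-\|\nabla Z\|^2\ge-\Delta\quad\text{on }\mathcal D.\tag{14}$$

Since $Q$ is nonnegative and $\frac1{16}$-smooth, we have $\|\nabla Q\|^2\le Q/8$. In particular, $\sqrt Q$ is $\frac12$-Lipschitz. The numbers $\omega_j=\sqrt{Q(z_j,0)}$ therefore satisfy
$$\omega_j\ge\omega_{j-1}-\tfrac12|z_j-z_{j-1}|\ge(1-h/2)\omega_{j-1}-hr_j/2.$$

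Consider a point $(X_t,0)$ of the second kind, and put $n=n(t)$, so that $I_t=I_n$. If $n\ge1$, apply the last inequality for $j=n,\dots,t$. By (13), this gives $\omega_t\ge\frac12\omega_{n-1}-\frac e2\epsilon$. Also $\omega_{n-1}\ge\sqrt{Q(p_n)}-3\epsilon$, because $r_n\le6\epsilon$. Hence
$$Q(z_t,0)\ge Q(p_n)/8-9\epsilon^2.$$

Using (12), we find that every point of $\mathcal D$ has an associated index $n$ for which
$$Z-\|\nabla Z\|^2\ge\mathbf 1_{\{n>m\}}\Big(\frac{Q(p_n)}{16}+h\theta^2(n-1)\Big)-72\epsilon^2(1+h|I_n|)-\theta^2.$$
Recall that $\theta^2\le10^{-4}\Delta$ and $\epsilon^2\le c_0\Delta$. If $n\le m$, then $h|I_n|\le1$, and (14) follows for small $c_0$. If $n>m$, Lemma C.1 shows that the first term is at least $c(\mathcal K_n+\lambda h^2n)$, with $c$ independent of $c_0$. Then (11) gives (14) for small $c_0$.

The values and gradients of $Z$ on $\mathcal D$ satisfy the hypotheses of Lemma A.1 with $M=1/16$ and $\Lambda=R/50+\epsilon+\theta$. For small $c_0$, we have $\Lambda\le G/12$. We obtain a $\frac12$-smooth, $G/2$-Lipschitz function $\widetilde Z\ge-\Delta$, even in $r$, that agrees with $Z$ to first order on $\mathcal D$. In particular, $\widetilde Z(0)=0$.

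*Step 4: realization by Gaussian smoothing.* Take $P$ in dimension two, and set
$$\mathcal Z(X,\zeta,r)=\widetilde Z(X,r)+P(\zeta,r),\qquad f(X,\zeta,y)=\mathcal Z(X,\zeta,\|y\|),$$
where $y$ consists of all remaining coordinates of $\mathbb R^d$. The function $\mathcal Z$ is $1$-smooth, $G$-Lipschitz, and even in $r$.

The function $f$ is also $1$-smooth. Indeed, fix two points except for the angle between their $y$-components. The squared distance between the points and the squared distance between their gradients are both affine in the cosine of that angle. The required inequality holds at cosine $\pm1$, because $\mathcal Z$ is $1$-smooth and even. It therefore holds at every angle. Thus the two losses $f\pm\Xi(w)$ form a problem in $\mathcal P_d$.

By symmetry, the iterates of GSmoothSGD keep $y=0$. Split $U=(U',U'')$ into its $(X,\zeta)$-part and its $y$-part. As $d\to\infty$, both $E\|U'\|$ and $E\big|\|U''\|-1\big|$ tend to zero. The $(X,\zeta)$-components of the smoothed gradients at step $t$ therefore converge, uniformly on $\{y=0\}$, to
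$$\nabla_{X,\zeta}\big(\mathcal Z(X,\zeta,r_t)\pm\Xi(w)\big).$$
By induction, along each of the finitely many sample paths, the $(X,\zeta)$-part of $x_t$ converges to $(X_t,\zeta_t)$. Here $\zeta_t$ is the sequence of Lemma B.1 for $V=\pm e_2$.

Consequently, $\|\nabla f(x_t)\|$ converges to $\|\nabla\mathcal Z(X_t,\zeta_t,0)\|$. If $s_t>\epsilon$, the $\zeta$-component of this gradient is at least $10^{-4}\epsilon$, by Lemma B.1. If $s_t\le\epsilon$, its $u$-component has size at least $\epsilon/2$, by (13). For large $d$, we conclude that $\|\nabla f(x_t)\|\ge10^{-5}\epsilon$ for every $t<T$ and every sample path. ∎

### C.4 A rapidly oscillating schedule

**Proof of Proposition 4.2.** Put $E_t=F(x_{t-1},r_t)-\inf f$ and $g_t=\nabla F(x_{t-1},r_t)$. Smoothness gives $E_t\ge\frac12\|g_t\|^2$. For $t\le n-2$, we have $r_{t+2}=r_t$ and $x_{t+1}=x_{t-1}-g_t-g_{t+1}$. Hence
$$E_{t+2}-E_t\le-\langle g_t,g_t+g_{t+1}\rangle+\tfrac12\|g_t+g_{t+1}\|^2=\tfrac12\big(\|g_{t+1}\|^2-\|g_t\|^2\big).$$
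Thus $E_{t+1}+E_t-\frac12\|g_t\|^2$ is nonincreasing for $1\le t\le n-1$.

Each step does not increase the smoothed function that it uses. With Lemma 2.1(c), this gives $E_n\le E_1+E_2\le\frac32+3$ and $f(x_n)-\inf f\le\frac{13}2$. The last $n$ steps are ordinary gradient descent, so $\min_{n\le t<2n}\|\nabla f(x_t)\|^2\le13/n$.

On the other hand, for every $t\in[n]$ and every admissible $\rho$,
$$1=(r_t-r_{t-1})^2\le3|\rho_t^2-\rho_{t-1}^2|+3(r_t-\rho_t)^2+3(r_{t-1}-\rho_{t-1})^2.$$
Summing gives $\mathcal K_k\ge\min(k,n)/6\ge k/12$ for all $k\le2n$. Therefore $\mathcal B\ge1/12$. ∎
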